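# A Complexity Dichotomy for Stationary Regimes of Timed Petri Nets with Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The throughput of a timed Petri net with priorities is evaluated through the stationary regimes of a nonmonotone piecewise linear dynamics. Existing general methods find these regimes by enumerating exponentially many policies. We determine the complexity of computing one regime exactly, for fluid nets with rational data that cannot sustain any activity without resources. Every such net has a stationary regime, and finding one is in PPAD. The complexity then depends on the priority rules alone. Call a priority place a *pool* if each of its tasks returns the tokens it takes after fixed delays. The problem is solvable in polynomial time with one arbitrary priority place and one pool, whatever the size of the rest of the net. It is PPAD-complete with two arbitrary priority places, and with three pools. For nets whose priority places are pools interacting along a fixed graph, it is polynomial if the graph is bipartite, and PPAD-complete otherwise. A determinant condition restores polynomial time for every fixed number of priority places. The emergency department model of Allamigeon, Capetillo and Gaubert has one pool and one other priority place, so it lies in a maximal tractable case of the classification by number of rules.

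**Keywords:** Performance evaluation · Petri nets with priorities · Piecewise linear dynamics · Fixed points · PPAD.

## 1 Introduction

**Context: Stationary Regimes of Systems with Priorities.** A timed Petri net is described by counter functions, where $z_q(t)$ is the number of firings of transition $q$ up to time $t$. In the fluid model, each counter is a minimum of affine functions of present and past counters. A *stationary regime* is a solution of the form $z(t)=u+\rho t$. The vector $\rho$ is its throughput. The terms that attain the minima form a *policy*, which identifies the bottlenecks.

Without priorities the dynamics is monotone. Under a conservation hypothesis, a stationary regime is then obtained by linear programming [3, 9, 16]. Priorities, which are essential in models of emergency care, introduce negative coefficients and break this reduction. Allamigeon, Capetillo and Gaubert proved that regimes still exist under spectral conditions [4]. In [5], they gave a polynomial time test for the feasibility of a single policy. Running it on all policies, they computed the congestion phase diagram of an emergency department (ED).

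Each additional synchronization doubles the number of policies, even if it has nothing to do with priorities. This leaves a basic question open. *Given a net and its resources, how hard is it to compute a stationary regime?*

**Contributions.** We answer this question for fluid nets with rational data that cannot sustain activity without resources (Assumption 1). This hypothesis can be tested in polynomial time, and it applies to all the results below.

We first show that a stationary regime always exists and that finding one is in PPAD, the class of Brouwer fixed points and Nash equilibria [21] (Theorem 1). Our main result (Theorem 4) locates the boundary between polynomial time and PPAD-completeness. It distinguishes arbitrary priority places from *pools*, such as a team of doctors who are released after each task. The size of the net and the number of priority levels are unrestricted.

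| Arbitrary priority places | No pool | 1 pool | 2 pools | 3 or more pools |
|---|---|---|---|---|
| 0 | polynomial | polynomial | polynomial | PPAD-complete |
| 1 | polynomial | polynomial | PPAD-complete | PPAD-complete |
| 2 or more | PPAD-complete | PPAD-complete | PPAD-complete | PPAD-complete |

When all priority places are pools, the classification is finer. For each fixed graph of interactions between pools, the problem is polynomial if the graph is bipartite, and PPAD-complete if it has an odd cycle.

The algorithms cover two further cases (Theorem 2). One allows arbitrarily many pools, provided that a single priority place, of any kind, meets every cycle of interactions. The other allows any fixed number of arbitrary priority places, under a determinant condition. All of them search over one real *threshold* per priority place and leave the other synchronizations to a linear program.

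Section 2 defines the model and Section 3 introduces thresholds. Sections 4 and 5 contain the algorithms and the hardness results. Section 6 returns to the ED. The appendix states the results that we quote and gives the proofs.

**Related Works.** The model and the lexicographic description of its regimes come from [2, 3]. As evidence against a general polynomial algorithm, [5] cites an NP-hardness result of [3] on the existence of fixed points of tropical polynomial systems. That result does not settle our problem, in which a solution always exists. The existence theorem of [4] applies to more general dynamics than Petri nets, whereas ours needs no spectral hypothesis. As in [4, 18], we pass through a discounted problem. We fix its parameter as in asymptotic linear programming [17].

Our thresholds resemble cutoffs in matching markets [7], and the stationarity conditions resemble domination in Scarf's lemma [22]. The gap between fixed points in one and two dimensions [8] already governs the complexity of games of small rank [1, 19]. We reduce from a problem shown hard by Mehta [19]. We also use the Tarski algorithm of Dang, Qi and Ye [11, 12], and a nested elimination of the kind found in [14, 15].

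Reversing the order on one side of a bipartite graph is a classical way to recover monotonicity. Neary [20] shows that bipartiteness characterizes the networks on which all binary games of strategic substitutes have a pure equilibrium. In our continuous setting, odd cycles preserve existence but make the search hard. The reduction uses the standard decomposition of a circuit as a difference of concave circuits (see [24]). It also uses a semidefinite matrix of nullity two, of a type studied for signed graphs [6].

## 2 Petri Nets with Priorities and Resource Pools

### 2.1 Piecewise Linear Dynamics

A *net* has a set $\mathcal P$ of places, a set $\mathcal Q$ of $n$ transitions, and a finite set $\mathcal T\subset\mathbb N$ of delays. A firing of $q$ takes $A_{pq}$ tokens from $p$, and makes $(B_\tau)_{pq}$ tokens available in $p$ after a delay $\tau$. The initial marking is $m$. The entries of $A$, $B_\tau$ and $m$ are nonnegative rationals, and all numbers are written in binary.

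If $A_{pq}>0$, we say that $p$ is *upstream* of $q$ and that $q$ is a *task* of $p$. Every transition has an upstream place and every place has a task. A place with one task is *ordinary*. Any other place is a *priority place*. Its tasks are totally ordered, with $q\prec_p q'$ meaning that $q$ is served first. We write $\mathcal R$ for the set of priority places and $k=|\mathcal R|$. Proportion routing is represented by one ordinary place per branch, with the proportions included in the weights.

The counters satisfy
$$
z_q(t)=\min_{p:\,A_{pq}>0}\frac1{A_{pq}}\Big(m_p+\sum_{\tau}[B_\tau z(t-\tau)]_p-\sum_{q'\prec_p q}A_{pq'}z_{q'}(t)-\sum_{q'\succ_p q}A_{pq'}z_{q'}(t-\delta)\Big).\tag{D}
$$
As in [4], the delay $\delta>0$ stands for the instant $t^-$ of [3, 5]. A *stationary regime* is a pair $(\rho,u)$ with $\rho\ge0$ such that $z(t)=u+\rho t$ satisfies (D) for all large $t$.

### 2.2 Stationary Regimes and Blocking Places

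Set $B=\sum_\tau B_\tau$, $\bar B=\sum_\tau\tau B_\tau$ and $C=B-A$. The stock of available tokens in $p$ is an affine function of time, with slope and intercept
$$
S_p(\rho,u)=\big([C\rho]_p,\; m_p+[Cu-\bar B\rho]_p\big).
$$
An upstream place $p$ *blocks* $q$ if $S_p(\rho,u)=0$ and $\rho_{q'}=0$ for all $q'\succ_p q$. The following characterization, which does not depend on $\delta$, is essentially that of [2].

**Lemma 1.** *A pair $(\rho,u)$ with $\rho\geq 0$ is a stationary regime if and only if $S_p(\rho,u)\ge_{\rm lex}0$ for every place $p$ and every transition is blocked by some place.*

We exclude nets that can run with no tokens and no arrivals.

**Assumption 1.** *If $\rho\ge0$ and $u$ satisfy $([C\rho]_p,[Cu-\bar B\rho]_p)\ge_{\rm lex}0$ for all $p$, then $\rho=0$.*

These constraints define a lexicographic polyhedron. The max-front algorithm of [5] decides in polynomial time whether $\rho$ vanishes on it. We call STATIONARY the problem of computing a rational stationary regime of a net that satisfies Assumption 1.

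### 2.3 Pools and Their Interactions

A priority place $p$ is a *pool* if $B_{pq}=A_{pq}$ for all $q$. Thus each task returns exactly what it takes, and no other transition supplies $p$.

Say that $q$ *feeds* $q'$ if $B_{pq}>0$ for some ordinary place $p$ upstream of $q'$. Say that $q$ is an *ancestor* of $q'$ if a possibly empty chain of such steps leads from $q$ to $q'$. The *influence digraph* has vertex set $\mathcal R$. For $p\neq p'$, it has an arc $p\to p'$ if a task of $p$ is an ancestor of a transition that takes tokens from $p'$ or supplies $p'$. The underlying undirected graph is the *conflict graph*.

## 3 Principle of the Algorithm

Throughout Sections 3 and 4, the net satisfies Assumption 1. A rational constant is *explicit* if it can be computed from the input in polynomial time. It may be exponentially large or small.

### 3.1 A Discounted Problem

Define
$$
M(\varepsilon)=\varepsilon\bar B-C,\qquad s^\varepsilon(v)=m-M(\varepsilon)v .
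$$
If $v=\rho/\varepsilon+u+O(\varepsilon)$, then
$$
s^\varepsilon(v)=C\rho/\varepsilon+(m+Cu-\bar B\rho)+O(\varepsilon).\tag{1}
$$
So ordinary inequalities on $s^\varepsilon$, for small $\varepsilon$, yield the lexicographic inequalities of Lemma 1.

A *policy* $\sigma$ assigns an upstream place to each transition. Let $\Pi_\sigma(\varepsilon)$ be the polyhedron defined by
$$
v\ge0,\qquad s^\varepsilon(v)\ge0,\qquad s^\varepsilon_{\sigma(q)}(v)=0\ \ (q\in\mathcal Q),\qquad v_{q'}=0\ \ (q\in\mathcal Q,\ q'\succ_{\sigma(q)}q).
$$
The minors of the matrix
$$
\begin{pmatrix}M(\varepsilon)&m\\-I&0\end{pmatrix}\tag{2}
$$
are polynomials in $\varepsilon$ whose coefficients have polynomial bit size. By Cauchy's root bound, there is an explicit $\varepsilon_0>0$ such that each minor has constant sign, possibly zero, on $(0,\varepsilon_0]$. We also require $\varepsilon_0\max\mathcal T\le1$.

**Lemma 2.** *(i) If $w\ge0$ and $M(\varepsilon_0)w\le0$, then $w=0$.*

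*(ii) Given a policy $\sigma$ with $\Pi_\sigma(\varepsilon_0)\ne\varnothing$, one can compute in polynomial time a rational stationary regime in which $\sigma(q)$ blocks $q$ for all $q$.*

From now on, $M=M(\varepsilon_0)$ and $s=s^{\varepsilon_0}$. By (i), the polyhedron $\{v\ge0: s(v)\ge-\mathbf 1\}$ is bounded. Fix an explicit $V$ that strictly exceeds every coordinate of every point in it.

### 3.2 Thresholds

Let $\ell_p$ be the number of tasks of $p\in\mathcal R$. Let $\mathrm{rk}_p(q)\in\{1,\dots,\ell_p\}$ be the rank of the task $q$, rank $1$ being served first. A *threshold vector* is a point $\theta$ of the box $\Theta=\prod_{p\in\mathcal R}[0,\ell_p]$. It defines the *caps*
$$
c_{pq}(\theta)=V\min\big(1,\max(0,\ \theta_p-\mathrm{rk}_p(q)+1)\big).
$$
As $\theta_p$ grows, the tasks of $p$ open one after the other in order of priority.

We replace the priority places by these caps. Let $X(\theta)$ be the set of vectors $v$ such that
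$$
0\le v_q\le V\ \ (q\in\mathcal Q),\qquad s_p(v)\ge0\ \ (p\text{ ordinary}),\qquad v_q\le c_{pq}(\theta)\ \ (p\in\mathcal R,\ q\text{ a task of }p).
$$
For an ordinary place $p$ with task $q$, the constraint reads $A_{pq}v_q\le m_p+[(B-\varepsilon_0\bar B)v]_p$, and $B-\varepsilon_0\bar B\ge0$. Hence $X(\theta)$ is compact, contains $0$, and is closed under coordinatewise maximum. It therefore has a greatest element $v(\theta)$. The *surplus* at $p\in\mathcal R$ is
$$
G_p(\theta)=s_p(v(\theta)).
$$

**Lemma 3.** *(i) The map $G$ is computable in polynomial time at rational points. It is $\Lambda$-Lipschitz in the sup-norm for an explicit $\Lambda\ge1$.*

*(ii) For each $q$, at $v=v(\theta)$, either $v_q=V$, or $v_q$ equals one of its caps, or $s_p(v)=0$ for an ordinary place $p$ upstream of $q$.*

*(iii) If $\theta_p=0$, then $G_p(\theta)\ge0$.*

*(iv) If $p$ is a pool, then $G_p$ is nonincreasing in every coordinate. It depends only on $\theta_p$ and on the $\theta_{p'}$ with $p'\to p$.*

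Call $\theta$ *$\eta$-balanced* if, for every $p\in\mathcal R$,
$$
G_p(\theta)\ge-\eta,\qquad\text{and}\qquad G_p(\theta)\le\eta\ \text{ whenever }\theta_p<\ell_p .
$$
Up to $\eta$, no place is overdrawn, and a place that rations its tasks has nothing left.

**Proposition 1.** *There is an explicit $\eta\in(0,1]$ such that a rational stationary regime can be computed in polynomial time from any rational $\eta$-balanced vector.*

Brouwer's theorem provides balanced vectors, which gives our first result.

**Theorem 1.** *Every net satisfying Assumption 1 has a rational stationary regime of polynomial bit size, and STATIONARY is in PPAD.*

## 4 Computing a Stationary Regime in Polynomial Time

A *partial policy* assigns an upstream place $\sigma(q)$ to each $q$ in a subset $U\subset\mathcal Q$, in such a way that no $q'\succ_{\sigma(q)}q$ belongs to $U$. Its matrix is
$$
M^\sigma(\varepsilon)=\big(M(\varepsilon)_{\sigma(q),q'}\big)_{q,q'\in U}.
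$$
The net is *coherent* if $\det M^\sigma(\varepsilon)>0$ for every partial policy and all small $\varepsilon>0$. This condition is in the spirit of Assumption A of [4], but it also covers the systems in which the transitions outside $U$ are frozen. It does not involve the marking.

**Theorem 2.** *For nets satisfying Assumption 1, a stationary regime can be computed exactly in polynomial time in each of the following cases.*

*(a) After deleting at most one vertex of the influence digraph, the remaining vertices are pools and span no directed cycle. The number $k$ of priority places is arbitrary.*

*(b) The number $k$ is fixed, all priority places are pools, and the conflict graph is bipartite.*

*(c) The number $k$ is fixed and the net is coherent.*

In case (a), let $p_0$ be the deleted vertex, and sort the pools $p_1,\dots,p_{k-1}$ topologically. Set $\gamma=\eta/(2\max_p\ell_p)$. Choose a mesh $h$, the inverse of a power of two, with $\Lambda(1+\Lambda/\gamma)^{k}h\le\eta/2$. All thresholds are multiples of $h$. The algorithm is as follows.

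1. For a given $t$, define $\theta(t)$ by first setting $\theta_{p_0}=t$. Then, for $i=1,\dots,k-1$, find by bisection the largest $\theta_{p_i}\in[0,\ell_{p_i}]$ such that $G_{p_i}(\theta)\ge\gamma\theta_{p_i}$. Write $\psi(t)=G_{p_0}(\theta(t))$.
2. If $\psi(\ell_{p_0})\ge0$, take $t=\ell_{p_0}$. Otherwise, find by bisection a $t$ with $\psi(t)\ge0>\psi(t+h)$.
3. Apply Proposition 1 to $\theta(t)$.

The function $\psi$ need not be monotone. The term $\gamma\theta_{p_i}$ makes $\theta(t)$ vary slowly with $t$, so that any sign change of $\psi$ suffices. Case (b) reduces to a Tarski fixed point. In case (c), the thresholds are eliminated one at a time.

## 5 Hardness and the Dichotomy

A *linear circuit* is built from variables and rational constants using $\max$, $+$ and multiplication by rational constants. A *concave circuit* is built from rational affine forms using $\min$, $+$ and multiplication by nonnegative rational constants. It is *positive* if its affine forms have nonnegative coefficients and constant terms.

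**Lemma 4.** *The following decompositions can be computed in polynomial time.*

*(i) A linear circuit is the difference of two positive circuits.*

*(ii) A concave circuit in $x_1,\dots,x_d$ equals $g(x)-K(1+\sum_jx_j)$, where $g$ is a positive circuit and $K\ge0$.*

Ordinary places evaluate positive circuits on throughputs, and a pool adds a subtraction.

**Lemma 5.** *Given rationals $N_i\ge0$ and positive circuits $d_i(x)$, for $i$ in a finite index set, one can construct in polynomial time a net satisfying Assumption 1 with the following properties. Its priority places are pools $p_i$, each with two tasks. There is an arc $p_j\to p_i$ only if $x_j$ occurs in $d_i$. In every stationary regime, the throughputs $x_i$ of the low priority tasks satisfy*
$$
x_i=\max(0,\ N_i-d_i(x)).\tag{3}
$$

The right-hand side of (3) is convex and nonincreasing, so it cannot directly express an arbitrary map. We choose its linear part so that the linearized equations have a plane of solutions. An odd cycle allows this with a positive semidefinite matrix, which forces *every* regime to lie near that plane. Small concave perturbations at three pools then produce an arbitrary vector field along the plane.

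**Theorem 3.** *STATIONARY is PPAD-complete on each of the following classes:*

*(a) nets with two priority places;*

*(b) for any fixed odd $k\ge3$, nets with $k$ priority places, all pools, whose conflict graph is contained in a cycle of length $k$.*

*This remains true if every priority place has two tasks, no transition is a task of two priority places, all delays are $1$, and $Ce=0$ for some positive vector $e$.*

The last condition says that the net has a stoichiometric invariant. Theorems 1–3 together give the main result.

**Theorem 4 (Dichotomy).** *Consider nets satisfying Assumption 1.*

*(i) Fix integers $k_1,k_2\ge0$, and allow at most $k_1$ arbitrary priority places and at most $k_2$ further pools. Then STATIONARY is solvable in polynomial time if $k_1\le1$ and $k_1+k_2\le2$. Otherwise it is PPAD-complete.*

*(ii) Fix a finite graph $H$, and allow the nets whose priority places are all pools and whose conflict graph is isomorphic to a subgraph of $H$. Then STATIONARY is solvable in polynomial time if $H$ is bipartite. Otherwise it is PPAD-complete.*

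In Theorem 2(b) and (c), the degree of the polynomial depends on $k$. Removing this dependence would solve Condon's games [10].

**Proposition 2.** *Computing the values of stopping simple stochastic games reduces in polynomial time to STATIONARY on coherent nets whose priority places are pools with a bipartite conflict graph, with $k$ unbounded.*

## 6 Application to Emergency Department Models

The ED model of [5] has two priority places. Patients waiting for a consultation go to a junior doctor in preference to a senior doctor. Senior doctors are shared among exit consultations, validations of diagnoses, and initial consultations, in this order. Each of these tasks releases its doctor after a fixed time. Once the end-of-task transitions are eliminated, as in the counter equations of [5], the senior doctors form a pool. Junior doctors, cubicles and the remaining resources have one task each, so they are ordinary places.

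Arrivals come from a transition that loops on a place with marking $\lambda$ and unit delay. In Assumption 1 the marking is absent, so this loop forces the arrival rate to vanish. The inequalities $C\rho\ge0$ then give $\rho=0$ along the patient pathways. Thus Assumption 1 holds and Theorem 2(a) applies.

The search involves two numbers: a threshold in $[0,2]$ for the waiting patients and one in $[0,3]$ for the senior doctors. For instance, a senior threshold in $(1,2)$ stops initial consultations by seniors and caps validations. The search remains two-dimensional if one adds examinations, synchronizations, single-task resources or further duties for senior doctors, as long as the seniors remain a pool and Assumption 1 holds.

The output includes a policy. When $\rho\neq0$, it therefore identifies a cell of the congestion phase diagram containing the given resources, without constructing the diagram. Theorem 2(a) also covers the call center of [2], which has one priority place, and the model EMS-B of [3], which has two pools.

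## 7 Concluding Remarks

We have classified the complexity of finding a stationary regime by the number and kind of priority rules and, for pools, by their conflict graph. The algorithms return one regime. They give *the* stationary throughput when it is unique, but they decide neither uniqueness nor the convergence of trajectories. They are polynomial in the bit model, and we have not implemented them.

Two questions remain. The first is a full classification by influence digraphs, or by graphs that mix pools with other priority places. The second is whether the spectral conditions of [4] can replace coherence in Theorem 2(c). We do not claim that our PPAD-hard nets satisfy those conditions.

## A Results Used from the Literature

Besides polynomial time linear programming, we use the following facts.

**Fact 1** [23, §13.4]. There is a polynomial $\pi$ such that a rational system $Dx\le b$ of encoding length at most $N$ is feasible whenever $Dx\le b+2^{-\pi(N)}\mathbf 1$ is feasible.

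**Fact 2** [23, Theorem 10.5]. Let $D$ have $n$ columns, and let $\beta$ bound the absolute values of the entries of the inverses of its nonsingular submatrices. Suppose that $\max\{cx:Dx\le b\}$ is finite for $b=b'$ and for $b=b''$. Then each optimal solution for $b'$ is within $n\beta\|b'-b''\|_\infty$, in the sup-norm, of an optimal solution for $b''$.

**Fact 3** [13, Proposition 2.2]. Consider a family of self-maps $T$ of rational boxes, computable in polynomial time and with Lipschitz constants of polynomial bit size. Given $\eta'>0$ in binary, finding a rational $\theta$ of polynomial size with $\|T(\theta)-\theta\|_\infty\le\eta'$ is a total problem in PPAD.

**Fact 4** [11], [12, §2]. A fixed point of an order-preserving self-map of a product of $k$ chains, each of length at most $N$, can be found by nested bisection with $O(\log^kN)$ evaluations.

**Fact 5** [19, Theorem 14 of the arXiv version]. Computing a fixed point of a map $f:[0,1]^2\to[0,1]^2$ given by a linear circuit is PPAD-hard.

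## B Proofs of the Statements of Sections 2 and 3

*Proof (Lemma 1).* Substitute $z=u+\rho t$ in (D) and subtract $z_q(t)$ from both sides. The equation becomes
$$
0=\min_{p:\,A_{pq}>0}\frac1{A_{pq}}\Big(t[C\rho]_p+m_p+[Cu-\bar B\rho]_p+\delta\sum_{q'\succ_pq}A_{pq'}\rho_{q'}\Big).
$$
Suppose this holds for all $q$ and all large $t$. Every bracket is then eventually nonnegative. Taking for $q$ the last task of $p$ gives $S_p\ge_{\rm lex}0$. For each $q$, some bracket vanishes for infinitely many $t$, hence identically. Since $S_p\ge_{\rm lex}0$ and the sum is nonnegative, both are zero, so $p$ blocks $q$. The converse follows from the same formula. ∎

*Proof (Lemma 2).* We start with an observation.

(∗) *If a vector $w(\varepsilon)$ of rational functions satisfies $w(\varepsilon)\ge0$ and $s^\varepsilon(w(\varepsilon))\ge0$ for all small $\varepsilon>0$, then it has a pole of order at most one at $0$.*

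Otherwise $w=\varepsilon^{-d}(w_0+\varepsilon w_1+\cdots)$ with $d\ge2$, $w_0\ge0$ and $w_0\ne0$. Then
$$
0\le\varepsilon^ds^\varepsilon(w)=Cw_0+\varepsilon(Cw_1-\bar Bw_0)+O(\varepsilon^2),
$$
so $(w_0,w_1)$ contradicts Assumption 1.

(i) If the pointed cone $\{w\ge0:M(\varepsilon_0)w\le0\}$ is nonzero, it has an extreme ray. This ray is determined by $n-1$ independent tight constraints. Let $w(\varepsilon)$ be the vector of signed maximal minors of these rows, oriented so that $w(\varepsilon_0)$ generates the ray. Each entry of $w(\varepsilon)$ and of $M(\varepsilon)w(\varepsilon)$ is zero or, up to sign, a minor of (2). Hence $w(\varepsilon)\ge0$, $w(\varepsilon)\ne0$ and $M(\varepsilon)w(\varepsilon)\le0$ on $(0,\varepsilon_0]$. Since $m\ge0$, the vector $\varepsilon^{-d}w(\varepsilon)$ contradicts (∗) for large $d$.

(ii) The set $\Pi_\sigma(\varepsilon_0)$ is a face of the polytope $\{v\ge0:M(\varepsilon_0)v\le m\}$. Compute one of its vertices, and $n$ independent constraints of the polytope that are tight there. Let $v(\varepsilon)$ solve the same $n$ equations for variable $\varepsilon$.

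Each coordinate and each slack of $v(\varepsilon)$ is zero or, up to sign, a quotient of minors of (2). Its sign is thus constant on $(0,\varepsilon_0]$, and so $v(\varepsilon)\in\Pi_\sigma(\varepsilon)$ on this interval. By (∗), $v(\varepsilon)=\rho/\varepsilon+u+O(\varepsilon)$, with $\rho\ge0$. By (1), $S_p\ge_{\rm lex}0$ for all $p$, and $S_{\sigma(q)}=0$ for all $q$. Also $\rho_{q'}=0$ for $q'\succ_{\sigma(q)}q$. Lemma 1 now applies.

Finally, the determinants in Cramer's rule are polynomials in $\varepsilon$ of degree at most $n$, which can be computed by interpolation. This gives $\rho$ and $u$ in polynomial time. ∎

*Proof (Lemma 3).* (i) The vector $v(\theta)$ is the unique maximizer of $\sum_qv_q$ over $X(\theta)$. Only the right-hand side of this linear program depends on $\theta$, and it is $V$-Lipschitz. Apply Fact 2, with $\beta$ bounded by Cramer's rule.

(ii) Otherwise $v_q$ could be increased slightly. Indeed, doing so only relaxes the constraints of ordinary places that are not upstream of $q$.

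(iii) All tasks of $p$ have cap zero, so $G_p(\theta)=m_p+[(B-\varepsilon_0\bar B)v(\theta)]_p\ge0$.

(iv) For a pool, $G_p(\theta)=m_p-\varepsilon_0\sum_q\bar B_{pq}v_q(\theta)$, and only tasks of $p$ contribute to the sum. The set $X(\theta)$ grows with $\theta$, so $G_p$ is nonincreasing.

Let $U$ be the set of ancestors of the tasks of $p$. The bounds, caps and ordinary upstream constraints of the transitions in $U$ involve only coordinates in $U$. Any solution of these constraints extends by zero to a point of $X(\theta)$. Hence the restriction of $v(\theta)$ to $U$ is their greatest solution, and it depends only on the caps of transitions in $U$. These caps come from $p$ or from places $p'$ with $p'\to p$. ∎

*Proof (Proposition 1).* The systems defining the polyhedra $\Pi_\sigma(\varepsilon_0)$ have a common polynomial bound on their encoding length. Choose $\eta\le1$ so that Fact 1 applies to all of them.

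Let $\theta$ be $\eta$-balanced, and let $v=v(\theta)$. Then $s(v)\ge-\eta\mathbf 1$, so $v_q<V$ for all $q$. By Lemma 3(ii), each $q$ has an upstream place $p$ of one of two kinds.

- The place $p$ is ordinary and $s_p(v)=0$.
- The place $p$ is in $\mathcal R$ and $v_q=c_{pq}(\theta)<V$. Then $\theta_p<\mathrm{rk}_p(q)\le\ell_p$. Hence $|s_p(v)|\le\eta$, and every $q'\succ_pq$ has cap zero.

Set $\sigma(q)=p$. The vector $v$ satisfies the system defining $\Pi_\sigma(\varepsilon_0)$ up to $\eta$. By Fact 1 this polyhedron is nonempty, and Lemma 2(ii) concludes. ∎

*Proof (Theorem 1).* Let $T(\theta)$ be the projection of $\theta+G(\theta)$ on $\Theta$, and let $\eta'=\eta/(2\Lambda)$. By Lemma 3(i) and Fact 3, a rational $\theta$ of polynomial size with $\|T(\theta)-\theta\|_\infty\le\eta'$ exists, and finding one is in PPAD. Such a $\theta$ has the following properties.

- If $\theta_p<\ell_p-\eta'$, then $T_p(\theta)<\ell_p$, so $G_p(\theta)\le\eta'$.
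- If $\theta_p>\eta'$, then $T_p(\theta)>0$, so $G_p(\theta)\ge-\eta'$.
- If $\theta_p\le\eta'$, then $G_p(\theta)\ge-\Lambda\eta'$, by Lemma 3(i) and (iii).

Move to $\ell_p$ every coordinate that is at least $\ell_p-\eta'$. This changes $G$ by at most $\Lambda\eta'$, so the resulting vector is $\eta$-balanced. Apply Proposition 1. ∎

## C Proof of Theorem 2

By Proposition 1, it suffices to find an $\eta$-balanced vector. If $k=0$, there is nothing to find. We keep the constants $\gamma$ and $h$ of Section 4. The mesh $h$ can be chosen explicit even when $k$ is not fixed.

*Case (a).* If no vertex needs to be deleted, take any vertex as $p_0$. By Lemma 3(iv), $G_{p_i}$ depends only on $\theta_{p_0},\dots,\theta_{p_i}$ for $i\geq1$. Fix the earlier coordinates, and write $g(x)$ for its value at $\theta_{p_i}=x$. Then $g(0)\ge0$ and $g(x)-\gamma x$ is decreasing, so step 1 is well defined. The selected $x$ satisfies $g(x)\ge0$. If $x<\ell_{p_i}$, it also satisfies
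$$
g(x)\le g(x+h)+\Lambda h<\gamma\ell_{p_i}+\Lambda h\le\eta .
$$
Thus $\theta(t)$ meets the balance conditions at $p_1,\dots,p_{k-1}$, for every $t$.

Now change the earlier coordinates by at most $\Delta$, and let $g'$ and $x'$ be the new function and selection. If $x'>x$, then
$$
\gamma x'\le g'(x')\le g(x')+\Lambda\Delta\le g(x+h)+\Lambda\Delta<\gamma(x+h)+\Lambda\Delta .
$$
By symmetry, $|x'-x|\le h+\Lambda\Delta/\gamma$. Induction on $i$ gives
$$
\|\theta(t+h)-\theta(t)\|_\infty\le(1+\Lambda/\gamma)^{k-1}h,
$$
and hence $|\psi(t+h)-\psi(t)|\le\eta$.

Since $\psi(0)\ge0$ by Lemma 3(iii), the bisection in step 2 can start. Step 2 returns either $t=\ell_{p_0}$ with $\psi(t)\ge0$, or a $t$ with $0\le\psi(t)\le\eta$. In both cases $\theta(t)$ is $\eta$-balanced. The search solves $O(k\log^2(n/h))$ linear programs of polynomial size.

*Case (b).* On the grid $\Theta\cap(h\mathbb Z)^k$, define $T_p(\theta)$ by projecting $\theta_p+G_p(\theta)/\Lambda$ on $[0,\ell_p]$ and rounding down to the grid. By Lemma 3(i), $T_p$ is nondecreasing in $\theta_p$. By Lemma 3(iv), it is nonincreasing in the coordinates on the opposite side of the bipartition, and independent of the others. Thus $T$ is order-preserving once the order is reversed on one side. Fact 4 gives a fixed point $\theta$ in polynomial time for fixed $k$.

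If $\theta_p>0$, the equality $T_p(\theta)=\theta_p$ forces $G_p(\theta)\ge0$. If $\theta_p=0$, the same inequality is Lemma 3(iii). If $\theta_p<\ell_p$, the equality also forces $G_p(\theta)<\Lambda h\le\eta$. So $\theta$ is $\eta$-balanced.

*Case (c).* Let $F(\theta)=\gamma\theta-G(\theta)$. We look for $\theta\in\Theta$ such that, for every $p$,
$$
F_p(\theta)\ge0\ \text{ if }\theta_p<\ell_p,\qquad F_p(\theta)\le0\ \text{ if }\theta_p>0.\tag{4}
$$
Such a vector is $\eta$-balanced, by Lemma 3(iii) and the choice of $\gamma$.

*Step 1. At each point, $F$ agrees with one of finitely many affine maps. Their coefficients have polynomial size, and their linear parts have positive principal minors.*

Given $\theta$, choose integers $j_p\in\{1,\dots,\ell_p\}$ with $j_p-1\le\theta_p\le j_p$. For each transition, select one tight constraint as in Lemma 3(ii). If $\mathrm{rk}_p(q)>j_p$ for some $p$, select $v_q=0$. The transitions fall into three sets:

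- the set $U_0$, where the equation is $s_p(v)=0$ for an ordinary place $p=\sigma(q)$;
- the set $U_1$, where it is $v_q=V(\theta_p-j_p+1)$ for a priority place $p=\sigma(q)$ with $\mathrm{rk}_p(q)=j_p$;
- the remaining transitions, where it is $v_q=0$ or $v_q=V$.

The map $\sigma$ is a partial policy on $U_0\cup U_1$, and so are its restrictions. By coherence and the choice of $\varepsilon_0$, their determinants at $\varepsilon_0$ are positive. In particular, the selected equations determine $v$ as an affine function of $\theta$.

Let $J$ be the linear part of the resulting expression for $-G$. Its column $p$ is zero unless $p\in\sigma(U_1)$. For $Y\subset\sigma(U_1)$, Schur's formula gives the principal minor
$$
\det J_Y=V^{|Y|}\,\frac{\det M^{\sigma|_{U_0\cup\sigma^{-1}(Y)}}}{\det M^{\sigma|_{U_0}}}>0 .
$$
So all principal minors of $J$ are nonnegative, and those of $Z=J+\gamma I$ are positive.

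*Step 2. Elimination.* Number the priority places $1,\dots,k$. We show by induction on $i$ that, for each admissible $y=(\theta_{i+1},\dots,\theta_k)$, exactly one point $\theta^i(y)\in\Theta$ with these last coordinates satisfies (4) for all $p\le i$. The case $i=0$ is trivial.

This property has two consequences. First, $\theta^i$ is continuous, because its graph is closed and $\Theta$ is compact. Second, at each $y$ it agrees with one of finitely many affine maps with coefficients of polynomial size. To see this, choose an affine map from Step 1 that agrees with $F$ at $\theta^i(y)$, with linear part $Z$. Let $Y$ be the set of $p\le i$ with $0<\theta_p<\ell_p$. The other coordinates $p\le i$ lie at endpoints, and the equations $F_p=0$ for $p\in Y$ have the invertible matrix $Z_Y$.

Assume the property for $i-1$, and fix $y$. The function $x\mapsto F_i(\theta^{i-1}(x,y))$ is continuous. At each point it agrees with one of finitely many affine functions, whose slopes have the form $\det Z_{Y\cup\{i\}}/\det Z_Y>0$. It is therefore strictly increasing. So exactly one $x\in[0,\ell_i]$ satisfies (4) for $p=i$, which completes the induction.

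For rational $y$, this $x$ is a rational whose size is polynomial in the sizes of $y$ and of the net. Bisection followed by continued fraction rounding [23, Chapter 6] finds it exactly. This takes polynomially many evaluations of $\theta^{i-1}$, at points of polynomial size. The recursion has depth $k$, so it computes $\theta^k$ in polynomial time for fixed $k$. ∎

## D Proofs of the Statements of Section 5

*Proof (Lemma 4).* (i) Represent each gate as a difference $g^+-g^-$ of two gates of a positive circuit. Variables, constants and sums are immediate. Multiplication by a negative constant scales and exchanges the two parts. For a maximum, use
$$
\max(g_1^+-g_1^-,\ g_2^+-g_2^-)=(g_1^++g_2^+)-\min(g_1^-+g_2^+,\ g_2^-+g_1^+).
$$

(ii) Let $\omega=1+\sum_jx_j$. An affine form becomes positive after adding a large enough multiple of $\omega$. Sums and nonnegative multiples are immediate. For a minimum, use
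$$
\min(g_1-K_1\omega,\ g_2-K_2\omega)=\min(g_1+K_2\omega,\ g_2+K_1\omega)-(K_1+K_2)\omega .
$$
In both parts, each gate is replaced by a bounded number of gates, and all constants have polynomial size. ∎

**Building blocks.** In the nets below, all delays and all nonzero entries of $A$ are $1$.

A *loop* of $q$ is an ordinary place $p$ whose task is $q$ and which is supplied only by $q$, with weight $1$. For a loop, $S_p=(0,m_p-\rho_q)$. A *source* is a transition whose only upstream place is a loop. By Lemma 1, its throughput is the marking of that loop.

A *gate* is a transition whose upstream places are ordinary, have zero marking, and are supplied by previously constructed transitions. The first components in Lemma 1 give $\rho_q=\min_p[B\rho]_p$, the minimum being over these places. A source of rate $1$ and an acyclic set of gates therefore compute any positive circuit of the throughputs of given transitions.

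For a pair $(\rho,u)$ as in Assumption 1, a transition with a loop has zero throughput. So does a gate whose suppliers all have zero throughput.

*Proof (Lemma 5).* Give the pool $p_i$ the marking $N_i$ and two tasks $\mathrm{hi}_i\prec\mathrm{lo}_i$, with throughputs $y_i$ and $x_i$. The task $\mathrm{lo}_i$ has no other upstream place. The task $\mathrm{hi}_i$ has a second, ordinary, upstream place. This place is supplied at rate $d_i(x)$ by a separate set of gates. The claim on arcs follows from the construction.

Since $S_{p_i}=(0,N_i-x_i-y_i)$, a zero marking forces $x_i=y_i=0$. The sources and gates then have zero throughput too, which proves Assumption 1.

In a stationary regime, $p_i$ blocks $\mathrm{lo}_i$, so $x_i+y_i=N_i$. Also $y_i\le d_i(x)$, so $x_i\ge N_i-d_i(x)$. If $x_i>0$, then $p_i$ cannot block $\mathrm{hi}_i$, and therefore $y_i=d_i(x)$. This is (3). ∎

*Proof (Theorem 3).* Membership in PPAD is Theorem 1. Let $f$ be as in Fact 5. Compose it with the projection on $[0,1]^2$. This gives a linear circuit $f:\mathbb R^2\to[0,1]^2$ with the same fixed points.

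*Case (a).* Write $f_i=g_i^+-g_i^-$ by Lemma 4(i). For $i=1,2$, create a priority place $p_i$ with zero marking and tasks $\mathrm{hi}_i\prec\mathrm{lo}_i$, whose throughputs are $y_i$ and $x_i$. Gates supply $p_i$ at rate $g_i^+(x)$. The task $\mathrm{hi}_i$ has a second, ordinary, upstream place, supplied at rate $g_i^-(x)$. The task $\mathrm{lo}_i$ has a loop with marking $2$. Assumption 1 holds: with zero marking the loops give $x=0$, and all other throughputs then vanish.

In a stationary regime, $x_i+y_i\le g_i^+(x)$ and $y_i\le g_i^-(x)$.

- Suppose $x_i>0$. Then $p_i$ does not block $\mathrm{hi}_i$, so $y_i=g_i^-(x)$ and $x_i\le f_i(x)<2$. The loop does not block $\mathrm{lo}_i$, so $p_i$ does. Hence $x_i=f_i(x)$.
- Suppose $x_i=0$. Again $p_i$ blocks $\mathrm{lo}_i$, so $g_i^+(x)=y_i\le g_i^-(x)$. Since $f_i\geq0$, we get $f_i(x)=0=x_i$.

Thus $x$ is a fixed point of $f$.

*Case (b).* Index the cycle by $0,\dots,k-1$, with neighbors taken modulo $k$.

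*Step 1. The linear part.* Define a symmetric matrix $L$ by
$$
\xi^\top L\xi=\sum_{i=0}^{k-2}(\xi_i+\xi_{i+1})^2-\frac{(\xi_{k-1}-\xi_0)^2}{k-1}.
$$
Then $L_{ij}\ge1/k$ if $j\in\{i-1,i,i+1\}$, and $L_{ij}=0$ otherwise. The row sums are at most $4$.

Put $\Delta_i=(-1)^{i+1}\xi_{i+1}-(-1)^i\xi_i$ for $0\le i\le k-2$, and let $\bar\Delta$ be the mean of these numbers. Since $k$ is odd, $\sum_i\Delta_i=\xi_{k-1}-\xi_0$. Therefore
$$
\xi^\top L\xi=\sum_{i=0}^{k-2}(\Delta_i-\bar\Delta)^2 .\tag{5}
$$
So $L$ is positive semidefinite. Its kernel is the image of the $k\times2$ matrix $W$ with rows $w_i=(-1)^i(1,i)$.

*Step 2. The perturbation.* Let $r(a)=a-f(a)$. The vectors $w_0,w_1,w_2$ span the plane and satisfy $w_0+2w_1+w_2=0$. Hence each of $\pm(1,0)$ and $\pm(0,1)$ is a nonnegative rational combination of them. By Lemma 4(i), we obtain positive circuits $\varphi_0,\varphi_1,\varphi_2$ with
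$$
r(a)=\varphi_0(a)w_0+\varphi_1(a)w_1+\varphi_2(a)w_2\qquad(a\in\mathbb R^2).
$$
Define the linear maps
$$
\alpha_0(\xi)=\alpha_1(\xi)=(\xi_0,\,-\xi_0-\xi_1),\qquad\alpha_2(\xi)=(-2\xi_1-\xi_2,\ \xi_1+\xi_2).
$$
They satisfy $\alpha_i(Wa)=a$. Set $\Phi_i=\varphi_i\circ\alpha_i$ for $i\le2$, and $\Phi_i=0$ for $i>2$. Each $\Phi_i$ is a concave circuit in $\xi_{i-1},\xi_i,\xi_{i+1}$, and
$$
W^\top\Phi(Wa)=r(a).\tag{6}
$$

*Step 3. The net.* Put $\xi=x-k\mathbf 1$ and $F(x)=L\xi+\kappa\Phi(\xi)$, where $\kappa\in(0,1]$ is a rational chosen below. By Lemma 4(ii), there are positive circuits $g_i$ in $x_{i-1},x_i,x_{i+1}$ and a common constant $K$ such that
$$
\Phi_i(\xi)=g_i(x)-K(1+x_{i-1}+x_i+x_{i+1}).
$$
Require $\kappa K\le1/(2k)$. Then
$$
2kF_i(x)=\sum_{j\in\{i-1,i,i+1\}}2k(L_{ij}-\kappa K)x_j+2k\kappa g_i(x)-N_i,\qquad N_i=2k\Big(k\sum_jL_{ij}+\kappa K\Big).
$$
The coefficients $2k(L_{ij}-\kappa K)$ are at least $1$, and $0\le N_i\le8k^2+1$. Thus $2kF_i(x)=x_i+d_i(x)-N_i$ for a positive circuit $d_i$ in $x_{i-1},x_i,x_{i+1}$. Apply Lemma 5. The conflict graph of the resulting net is contained in the cycle.

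*Step 4. Every regime gives an approximate fixed point.* By (3), a stationary regime satisfies $0\le x_i\le N_i$, $F_i(x)\ge0$ and $x_iF_i(x)=0$ for all $i$. Hence $(x'-x)\cdot F(x)\ge0$ for every $x'\ge0$. For $b\in[0,1]^2$, the vector $x'=k\mathbf 1+Wb$ is nonnegative. Since $LW=0$, we obtain
$$
0\le\xi^\top L\xi\le\kappa\,(Wb-\xi)\cdot\Phi(\xi)\qquad\text{for all }b\in[0,1]^2.\tag{7}
$$
The vector $\xi$ lies in the box $[-k,8k^2+1]^k$. Explicit bounds on $\Phi$ over this box, and on its Lipschitz constant, are obtained gate by gate. So all constants in the following $O(\cdot)$ terms are explicit and independent of $\kappa$.

Taking $b=0$ in (7) gives $\xi^\top L\xi=O(\kappa)$. By (5), $\Delta_i=\Delta_0+O(\sqrt\kappa)$ for all $i$. Thus $\xi=Wa+O(\sqrt\kappa)$, where $a=\alpha_0(\xi)=(\xi_0,\Delta_0)$. Dividing (7) by $\kappa$ and using (6), we find
$$
0\le(Wb-\xi)\cdot\Phi(\xi)=(b-a)\cdot r(a)+O(\sqrt\kappa).
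$$
The choice $b=f(a)$ gives $\|r(a)\|_2^2=O(\sqrt\kappa)$. An explicit $\kappa$ therefore makes $\|a-f(a)\|_\infty$ smaller than any prescribed explicit positive bound.

*Step 5. Rounding.* At each maximum gate of $f$, select a branch that attains the maximum at $a$. Consider the linear system stating that these branches attain the maxima and that the output of $f$ equals its input. Its size is polynomial in that of $f$, independently of $\kappa$. The point $a$ satisfies it up to $\|r(a)\|_\infty$. Choose $\kappa$ so that Fact 1 applies to every such system. Linear programming then yields an exact fixed point of $f$.

*The additional restrictions.* Only the vector $e$ remains to be provided, in both cases. Add a source $o$ of rate zero. Set $e_q=1$ for the sources and the low priority tasks. Process the gates in topological order, and then the high priority tasks. For each such $q$, choose $e_q>0$ so large that $[Ce]_p\le0$ at all its upstream places that are not pools. Let $o$ supply each of these places with the missing weight $-[Ce]_p$.

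Loops and pools have zero rows in $C$, so now $Ce=0$. Since $\rho_o=0$, neither the arguments on throughputs nor Assumption 1 are affected. The conflict graph is also unchanged. ∎

*Proof (Theorem 4).* (i) If $k_1\le1$ and $k_1+k_2\le2$, deleting at most one priority place leaves at most one pool, so Theorem 2(a) applies. If $k_1\ge2$, use Theorem 3(a). If $k_1+k_2\ge3$, the class contains all nets with three pools, so use Theorem 3(b) with $k=3$.

(ii) If $H$ is bipartite, use Theorem 2(b). Otherwise $H$ contains an odd cycle, and Theorem 3(b) applies. ∎

*Proof (Proposition 2).* In a stopping simple stochastic game, each nonsink vertex $i$ has two successors $j,l$, and the two sinks have values $0$ and $1$. The vector of values is the unique solution, with entries in $[0,1]$, of equations of the form $x_i=\min(x_j,x_l)$, $x_i=\max(x_j,x_l)$ or $x_i=(x_j+x_l)/2$ [10].

Apply Lemma 5 with two variables $x_i,x_i'$ for each nonsink vertex, and with all pool markings equal to $1$. At the sinks, $(x,x')$ is the constant $(0,1)$ or $(1,0)$. Choose the circuits as follows.

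- At a minimum or average vertex, let $d_i'$ be the minimum or the average of $x_j$ and $x_l$, and let $d_i=x_i'$.
- At a maximum vertex, let $d_i=\min(x_j',x_l')$ and $d_i'=x_i$.

In a regime, all variables and circuits take values in $[0,1]$. So (3) reads $x_i=1-d_i$ and $x_i'=1-d_i'$. It follows that $x'=\mathbf 1-x$ and that $x$ is the vector of values. Every arc of the influence digraph joins a primed pool and an unprimed pool, so the conflict graph is bipartite.

To check coherence, take a partial policy $\sigma$ and $0<\varepsilon<1$. Divide by $\varepsilon$ the rows of $M^\sigma(\varepsilon)$ that come from loops and pools, and write the result as $I-E$. The row of $E$ for a low priority task has at most one nonzero entry. It equals $-1$ and lies in the column of the corresponding high priority task. The row of a source is zero. So is the row of a high priority task that selects its pool, since the low priority task is then outside the domain of $\sigma$. Every other row has absolute sum at most $1-\varepsilon$.

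Hence $\|E^2\|_\infty\le1-\varepsilon$. The spectral radius of $E$ is thus less than $1$, and $\det(I-E)>0$. ∎
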